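# Low Discounting and Long-Run Guarantees in Dynamic Programming and Stochastic Games

Claude

*Autonomous unpublished manuscript*

Lehrer and Monderer proved that, in dynamic programming, a weak limit of discounted value functions along discount factors tending to 1 is the Markov upper long-run average value. Under their standing assumptions (bounded payoffs and existence of ε-optimal discounted strategies), we show that pointwise convergence suffices if the positive part of the error converges weakly. From each state, Markov strategies then guarantee the limit along a set of horizons of upper density one. Under the same standing assumptions we next consider zero-sum stochastic games with observed states and actions. If the discounted values converge uniformly, both players can guarantee the limit along a common set of horizons of upper density one. No bounded variation condition is needed. For two players, neither weak convergence nor uniform convergence along a sequence of discount factors gives this conclusion. *Journal of Economic Literature* Classification Numbers: C61, C73.

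## 1. INTRODUCTION

Whether the limit of the discounted values can be secured in terms of average payoffs is a central question about long interactions. For finite zero-sum stochastic games, Mertens and Neyman (1981) showed that each player can secure the limit, up to ε, with one strategy in all sufficiently long horizons. Their theorem covers infinite state spaces under a condition of bounded variation type on the discounted values. Without such a condition the conclusion fails already in *dynamic programming* (DP), even when the values converge uniformly (Lehrer and Monderer, 1994a; Monderer and Sorin, 1993).

Lehrer and Monderer (1994b) identified what survives in DP. If the discounted value functions converge along a sequence of discount factors tending to 1, in the weak topology of the bounded measurable functions, then the limit is the Markov upper long-run average value.

Most related work concerns uniform convergence. Lehrer and Sorin (1992) proved that in DP the discounted values converge uniformly if and only if the finite-horizon values do. Ziliotto (2016) and Khlopin (2018) extended this to two players; there the strategies may depend on the horizon. Renault (2014) showed that in DP all patient evaluations share a single possible uniform limit point. Strategies that are good in all long horizons exist under additional structure, such as compactness and nonexpansiveness in DP (Renault, 2011; Venel and Ziliotto, 2016), or for recursive games with uniformly convergent values (Li and Venel, 2016). For compact deterministic problems, Borkar *et al.* (2019) describe continuous pointwise limits of the values by linear programming.

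We strengthen the theorem of Lehrer and Monderer (1994b) in two directions, always assuming bounded payoffs and the existence of ε-optimal discounted strategies.

For one player, we need only pointwise convergence together with weak convergence of the *positive part* of the error. The conclusion is also stronger. From each state, Markov strategies guarantee the limit along a set of horizons of upper density one, and no strategy does better even if the upper limit is taken path by path. The result allows general nonincreasing stage weights that admit ε-optimal Markov strategies. Under that proviso it yields the Lehrer–Sorin theorem in the weak topology.

Our main result concerns two players who observe states and actions. If the discounted values converge uniformly, then the Mertens–Neyman conclusion holds along a set of horizons of upper density one. This set does not depend on the player, the initial state, ε, or the opponent's strategy. Thus bounded variation is needed only to pass from these horizons to all horizons. Examples show that the set cannot be prescribed in advance. They also show that neither weak convergence nor uniform convergence along a sequence suffices for two players. Uniform convergence along a sequence does suffice for a guarantee of the pathwise upper limit.

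Several ideas are borrowed. The use of Mazur's theorem and of concatenation with summable losses comes from Lehrer and Monderer (1994b). Lemma 4.1 averages shifted evaluations as in Renault (2014, Proposition 4.2). Lemma 4.2 splits an almost optimal play as in Lehrer and Sorin (1992) and Sorin *et al.* (2010). Adjusting the discount factor to past payoffs is the idea of Mertens and Neyman (1981). We combine it with a quadratic potential of the kind used by Blackwell (1956).

Section 2 collects tools, and Section 3 presents the model and the results. Sections 4 and 5 contain the proofs for one and for two players. Section 6 gives the examples. Section 7 treats concave economic models, in which weak convergence may fail.

## 2. PRELIMINARIES

For a measurable space $(S,\mathcal C)$, let $\Delta(S)$ be the set of probability measures, and let $B(S,\mathcal C)$ be the space of bounded measurable functions with the supremum norm. We write $g^+=\max\{g,0\}$. For a sequence $(x_t)_{t\ge0}$ we write $\bar x_T=\frac1T\sum_{t<T}x_t$. The following facts are in Dunford and Schwartz (1988, Sections IV.6 and V.3).

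**THEOREM 2.1.** (a) *There are a compact Hausdorff space $\Omega$ and a linear isometry of $B(S,\mathcal C)$ onto $C(\Omega)$ that preserves constants and lattice operations. A bounded sequence converges weakly to $g$ in $C(\Omega)$ iff it converges to $g$ at every point of $\Omega$.*

(b) (Mazur) *If a sequence in a Banach space converges weakly to $g$, then $g$ is a norm limit of convex combinations of its terms.*

A bounded sequence $(g_n)$ in $B(S,\mathcal C)$ converges to $g$ *semiweakly* if
$$g_n(s)\to g(s)\ \text{ for all }s\in S,\qquad\text{and}\qquad (g_n-g)^+\to0\ \text{ weakly}.$$
By Theorem 2.1(a), weak convergence implies semiweak convergence. A family indexed by $\lambda\to1$ converges if it does so along every sequence $\lambda_n\to1$.

A sequence $(m_k)_{k\ge1}$ of positive integers is *sparse* if $m_k\ge k^3(m_1+\dots+m_{k-1})$ for all $k$. We associate with it the set of integers
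$$N=\bigcup_{k\ge1}\{T: m_k/k^2\le T\le m_k\}. \tag{2.1}$$
This set has upper density one, that is, $\limsup_n|N\cap[1,n]|/n=1$.

**LEMMA 2.2.** *Let $(m_k)$ be sparse and let $j\ge1$. Put $t_j=0$ and $t_{k+1}=t_k+m_k$ for $k\ge j$. Let $X_t,Y_t$ be random variables in $[0,1]$, and set*
$$G_k=\max_{0\le T\le m_k}\ \sum_{t=t_k}^{t_k+T-1}(Y_t-X_t).$$
*Suppose that $EY_t\ge v$ for all $t$, that $E\liminf_tY_t\ge v$, and that $EG_k\le2^{-k}m_k$ for all $k\ge j$. Then*
$$E\bar X_T\ge v-\frac1k-k^22^{-k}\qquad\text{whenever }k\ge j\text{ and }m_k/k^2\le T\le m_k,$$
*and $E\liminf_{T\in N}\bar X_T\ge v$.*

*Proof.* For such $k$ and $T$ we have $t_k\le T/k$ and $T\le t_{k+1}$. Hence
$$\bar X_T\ge\bar Y_T-\frac1k-\frac{k^2G_k}{m_k}.$$
Taking expectations gives the first assertion. The nonnegative series $\sum_kk^2G_k/m_k$ has finite expectation, so its terms tend to 0 almost surely. Therefore $\liminf_{T\in N}\bar X_T\ge\liminf_tY_t$ almost surely. ∎

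## 3. THE MODEL AND STATEMENT OF RESULTS

A zero-sum stochastic game consists of:

- a measurable space $(S,\mathcal C)$ of states;
- measurable spaces $A_1$ and $A_2$ of actions for player 1 (the maximizer) and player 2;
- a transition function $q:S\times A_1\times A_2\to\Delta(S)$; and
- a payoff function $f:S\times A_1\times A_2\to[0,1]$.

A DP problem is a game in which $A_2$ is a singleton; player 2 is then dropped from the notation. Any bounded payoff function can be rescaled to take values in $[0,1]$.

*Property 3.1.* The function $f$ is measurable, and so is $q(\cdot)(D)$ for every $D\in\mathcal C$.

Stages are numbered $t=0,1,\dots$. The history at stage $t$ consists of all earlier states and actions and the current state $Z_t$. It generates the σ-field $\mathcal F_t$. The payoff at stage $t$ is $X_t$. A *strategy* is a sequence of measurable transition probabilities from histories to actions. It is *Markov* if it depends only on $t$ and $Z_t$. Strategies of the two players are denoted by $\sigma$ and $\tau$. Together with an initial state $s$, or an initial distribution $P$, they induce an expectation $E_{s,\sigma,\tau}$, or $E_{P,\sigma,\tau}$.

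An *evaluation* is a nonincreasing sequence $\theta=(\theta_t)_{t\ge0}$ of nonnegative numbers with sum 1. Set
$$\gamma_\theta(s,\sigma,\tau)=E_{s,\sigma,\tau}\sum_t\theta_tX_t,\qquad V_\theta(s)=\sup_\sigma\inf_\tau\gamma_\theta(s,\sigma,\tau).$$
For $\theta_t=(1-\lambda)\lambda^t$ we write $\gamma_\lambda$ and $V_\lambda$. For the average of the first $T$ stages we write $\gamma_T$ and $W_T$. Summation by parts gives
$$\gamma_\theta=\sum_{T\ge1}\alpha_T\gamma_T,\qquad\alpha_T=T(\theta_{T-1}-\theta_T)\ge0,\qquad\sum_T\alpha_T=1,\qquad\sum_{T\le n}\alpha_T\le n\theta_0. \tag{3.1}$$

A strategy $\sigma$ is *ε-optimal* for $\theta$ if $\gamma_\theta(s,\sigma,\tau)\ge V_\theta(s)-\varepsilon$ for all $s$ and $\tau$. A strategy $\tau$ is ε-optimal if $\gamma_\theta(s,\sigma,\tau)\le V_\theta(s)+\varepsilon$ for all $s$ and $\sigma$. If both exist for every $\varepsilon>0$, then $V_\theta$ is a uniform limit of measurable functions and so belongs to $B(S,\mathcal C)$.

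*Property 3.2.* For every $0<\lambda<1$ and $\varepsilon>0$, both players have ε-optimal strategies in the $\lambda$-discounted game.

Properties 3.1 and 3.2 are assumed throughout. For DP they are the assumptions of Lehrer and Monderer (1994b).

**LEMMA 3.1.** *For every $\lambda$ and $\zeta>0$ there is a transition probability $x_{\lambda,\zeta}$ from $S$ to $A_1$ with the following properties, whatever player 2 does. At every history at which player 1 uses it,*
$$E[(1-\lambda)X_t+\lambda V_\lambda(Z_{t+1})\mid\mathcal F_t]\ge V_\lambda(Z_t)-(1-\lambda)\zeta. \tag{3.2}$$
*At every history from which he uses it for $L$ consecutive stages,*
$$E\Big[(1-\lambda)\sum_{i<L}\lambda^iX_{t+i}+\lambda^LV_\lambda(Z_{t+L})\Bigm|\mathcal F_t\Big]\ge V_\lambda(Z_t)-\zeta. \tag{3.3}$$

*Proof.* Take ε-optimal $\sigma$ and $\tau$ with $2\varepsilon=(1-\lambda)\zeta$, and let $x_{\lambda,\zeta}$ be the stage-0 rule of $\sigma$. Suppose player 2 plays an arbitrary action $b$ and then starts $\tau$ afresh. For every initial state $s$,
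$$V_\lambda(s)-\varepsilon\le E[(1-\lambda)X_0+\lambda V_\lambda(Z_1)]+\varepsilon.$$
Integration over $b$ gives (3.2), and iteration gives (3.3). ∎

In a DP problem, call an evaluation *regular* if it admits an ε-optimal Markov strategy for every $\varepsilon>0$. By (3.3), discounted evaluations are always regular. Finite-horizon evaluations are regular, for instance, when $S$ is countable and discrete, by backward induction.

We use three upper long-run average values:
$$\bar V_u(s)=\sup_\sigma\limsup_T\inf_\tau\gamma_T(s,\sigma,\tau),\qquad \bar V(s)=\sup_\sigma\inf_\tau\limsup_T\gamma_T(s,\sigma,\tau),$$
$$\bar V_p(s)=\sup_\sigma\inf_\tau E_{s,\sigma,\tau}\limsup_T\bar X_T.$$
For $\bar V_u$ the good horizons are fixed in advance. For $\bar V$ they may depend on the opponent's strategy, and for $\bar V_p$ on the realized play. We have $\bar V_u\le\bar V\le\bar V_p$, the last inequality by Fatou's lemma. In DP, $\bar V_u=\bar V$ is the upper long-run average value of Lehrer and Monderer. Restricting its supremum to Markov strategies defines $\bar V_M$.

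Let $N$ be an infinite set of positive integers and let $S_0\subseteq S$. Player 1 *guarantees $V$ along $N$ on $S_0$* if for every $\varepsilon>0$ there are $\sigma$ and $T_0$ such that, for all $s\in S_0$ and all $\tau$,
$$\gamma_T(s,\sigma,\tau)\ge V(s)-\varepsilon\quad\text{for all }T\in N,\ T\ge T_0,$$
and
$$E_{s,\sigma,\tau}\liminf_{T\in N}\bar X_T\ge V(s)-\varepsilon.$$
The definition for player 2 is symmetric. When $N$ contains all positive integers, these are the requirements of Mertens and Neyman (1981).

We first state the results for one player.

**THEOREM A.** *In a DP problem, let $\theta^n$ be regular evaluations with $\theta^n_0\to0$, and suppose that $V_{\theta^n}\to V$ semiweakly. Then:*

(a) *$(W_T-V)^+\to0$ as $T\to\infty$ and $(V_\lambda-V)^+\to0$ as $\lambda\to1$, both uniformly on $S$. Moreover, $\bar V_p\le V$.*

(b) *For every state $s$ there is a set $N$ of upper density one along which $V$ is guaranteed on $\{s\}$ by Markov strategies.*

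*Consequently $V=\bar V_M=\bar V=\bar V_p$.*

**COROLLARY B.** *In a DP problem, if $\lambda_n\to1$ and $V_{\lambda_n}\to V$ semiweakly, then $V=\bar V_M=\bar V=\bar V_p$.*

**COROLLARY C.** *Consider a DP problem whose finite-horizon evaluations are regular. Then $V_\lambda\to V$ weakly as $\lambda\to1$ iff $W_T\to V$ weakly as $T\to\infty$. The same holds for semiweak convergence.*

Corollary B is immediate from Theorem A. It contains Theorem A of Lehrer and Monderer (1994b), and Section 7 shows that its hypothesis is strictly weaker. Pointwise convergence alone is not enough. If the decision maker chooses $n$ and then receives $n$ ones followed by zeros, the limit at the initial state is 1 while $\bar V_p=0$.

We now state the results for two players.

**THEOREM D.** *In a stochastic game, let $T_n\to\infty$ be positive integers and let $V:S\to[0,1]$ be measurable. The following are equivalent.*

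(i) *$\|V_{1-c/T_n}-V\|\to0$ for every $c>0$.*

(ii) *Every subsequence of $(T_n)$ has a further subsequence $(T'_k)$ such that both players guarantee $V$ on $S$ along*
$$N=\bigcup_{k\ge1}\{T:T'_k/k\le T\le kT'_k\}.$$

**COROLLARY E.** *In a stochastic game, suppose that $\|V_\lambda-V\|\to0$ as $\lambda\to1$. Then both players guarantee $V$ on $S$ along a common set of upper density one, and*
$$V(s)=\bar V_u(s)=\inf_\tau\liminf_T\sup_\sigma\gamma_T(s,\sigma,\tau)\qquad\text{for all }s.$$
*In particular, $V\le\bar V$.*

**THEOREM F.** *In a stochastic game, let $\lambda_n\to1$ and $V(s)=\limsup_nV_{\lambda_n}(s)$. If $\|(V_{\lambda_n}-V)^+\|\to0$, then $V\le\bar V_p$. In particular, this holds if $V_{\lambda_n}\to V$ in norm.*

## 4. THE ONE-PLAYER CASE

In the lemmas of this section the hypotheses of Theorem A are in force.

**LEMMA 4.1.** *Under every strategy, $V(Z_t)$ is a supermartingale. Moreover, for every $\varepsilon>0$ there is $K\ge1$ such that, for all initial distributions, all strategies, and all $u\le u'$,*
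$$E\Big[\sum_{t=u}^{u'-1}(V(Z_t)-X_t)\Bigm|\mathcal F_u\Big]\ge-\varepsilon(u'-u)-K. \tag{4.1}$$

*Proof.* Every evaluation satisfies $\sum_t\theta_tX_t\ge\sum_t\theta_tX_{t+1}-\theta_0$. Playing an action $a$ and then starting an almost optimal strategy for $\theta^n$ therefore gives
$$V_{\theta^n}(s)\ge\int V_{\theta^n}\,dq(s,a)-\theta^n_0.$$
By dominated convergence, $V(s)\ge\int V\,dq(s,a)$ for all $s$ and $a$. This proves the first assertion.

By Mazur's theorem, some convex combination of the functions $(V_{\theta^n}-V)^+$ is at most $\varepsilon/2$ everywhere. Let $\theta$ be the same combination of the evaluations $\theta^n$. Then $\gamma_\theta(s,\sigma)\le V(s)+\varepsilon/2$ for all $s$ and $\sigma$. Applying this to continuation strategies, we get
$$E\Big[\sum_i\theta_iX_{r+i}\Bigm|\mathcal F_r\Big]\le V(Z_r)+\frac\varepsilon2\qquad\text{for all }r. \tag{4.2}$$
Choose $K\ge1$ with $\sum_{i\le K}\theta_i\ge1-\varepsilon/2$. In the sum $\sum_{r=u}^{u'-1}\sum_i\theta_iX_{r+i}$, each $X_t$ with $u+K\le t<u'$ has coefficient at least $1-\varepsilon/2$. So this sum is at least
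$$\sum_{t=u}^{u'-1}X_t-K-\frac\varepsilon2(u'-u).$$
Summing (4.2) over $r$ and conditioning on $\mathcal F_u$ yields (4.1). ∎

*Proof of Theorem A*(a). Since $EV(Z_t)\le V(s)$, inequality (4.1) gives $\gamma_T(s,\sigma)\le V(s)+\varepsilon+K/T$. By (3.1), also $\gamma_\lambda(s,\sigma)\le V(s)+\varepsilon+(1-\lambda)K$. This proves the two uniform limits.

Take an integer $L\ge K/\varepsilon$ and set
$$\xi_i=\sum_{t=iL}^{(i+1)L-1}(V(Z_t)-X_t),\qquad e_i=E[\xi_i\mid\mathcal F_{iL}]. \tag{4.3}$$
Then $|\xi_i|\le L$ and $e_i\ge-2\varepsilon L$. The strong law for the bounded martingale differences $\xi_i-e_i$ gives
$$\liminf_T\frac1T\sum_{t<T}(V(Z_t)-X_t)\ge-2\varepsilon\quad\text{a.s.}$$
The bounded supermartingale $V(Z_t)$ converges almost surely to a limit with expectation at most $V(s)$. Hence $E\limsup_T\bar X_T\le V(s)+2\varepsilon$, and ε is arbitrary. ∎

**LEMMA 4.2.** *Let $P\in\Delta(S)$ and $0<\eta<1$. There are arbitrarily large $m$ for which some Markov strategy $\pi$ satisfies*
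$$E_{P,\pi}[V(Z_0)-V(Z_m)]\le\eta,\qquad E_{P,\pi}\max_{0\le T\le m}\sum_{t<T}(V(Z_t)-X_t)\le\eta m. \tag{4.4}$$

*Proof.* Put $\varepsilon=\eta/13$ and $v=\int V\,dP$, and take $L,\xi_i,e_i$ as in (4.3). Let $n_0\ge2L/\varepsilon$ be a large integer. For large $n$ we have $n_0\theta^n_0\le\varepsilon$ and $\int V_{\theta^n}\,dP\ge v-\varepsilon$. Let $\pi$ be Markov and ε-optimal for such a $\theta^n$. By (3.1), some $T>n_0$ satisfies $E\bar X_T\ge v-3\varepsilon$. Put $J=\lfloor T/(2L)\rfloor$ and $m=JL$. Then
$$E\bar X_{2m}\ge E\bar X_T-2L/T\ge v-4\varepsilon.$$

Let $g_1$ and $g_2$ be the expected average payoffs in the first and the second $m$ stages, and let $v'=EV(Z_m)\le v$. By Lemma 4.1,
$$g_1\le v+2\varepsilon,\qquad g_2\le v'+2\varepsilon.$$
Since $g_1+g_2\ge2v-8\varepsilon$, we obtain $v'\ge v-12\varepsilon$ and $g_1\ge v-10\varepsilon$. The first of these is the first part of (4.4). The second gives
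$$E\sum_{i<J}(e_i+2\varepsilon L)\le m(v-g_1)+2\varepsilon m\le12\varepsilon m,$$
where all summands are nonnegative.

The martingale $M_r=\sum_{i<r}(\xi_i-e_i)$ satisfies $EM_J^2\le JL^2$. By Doob's inequality, $E\max_{r\le J}|M_r|\le2L\sqrt J$. An incomplete block contributes at most $L$ to a partial sum. So the expected maximum in (4.4) is at most
$$12\varepsilon m+2L\sqrt J+L.$$
This is at most $\eta m$ once $n_0$, and with it $J$, is large enough. ∎

*Proof of Theorem A*(b). Fix $s$. We choose integers $m_k$ and Markov strategies $\pi^k$ by induction on $k$. For $j\le k$, let $P_{j,k}$ be the distribution of the state reached from $s$ by playing $\pi^j,\dots,\pi^{k-1}$ in turn, for $m_j,\dots,m_{k-1}$ stages. In particular, $P_{k,k}$ is concentrated on $s$.

Apply Lemma 4.2 to $P=\frac1k\sum_{j\le k}P_{j,k}$ and $\eta=2^{-k}/k$. This gives $\pi^k$ and $m_k$, with $m_k$ as large as sparseness requires. Both left-hand sides in (4.4) are affine in $P$ and nonnegative for every $P$. Hence (4.4) holds for each $P_{j,k}$ with $\eta=2^{-k}$.

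Let $\sigma^j$ be the Markov strategy that plays $\pi^j,\pi^{j+1},\dots$ in turn, for $m_j,m_{j+1},\dots$ stages. Under $\sigma^j$, the supermartingale $Y_t=V(Z_t)$ has expectation at least $V(s)-2^{1-j}$ at the end of each of these phases. The same bound therefore holds for every $t$ and for its limit. Lemma 2.2 applies with $v=V(s)-2^{1-j}$. The set (2.1) does not depend on $j$, and $j$ is arbitrary, so (b) follows.

Finally, (b) gives $V\le\bar V_M$, and (a) gives $\bar V_p\le V$. ∎

**LEMMA 4.3.** *Let $\varepsilon>0$ and $c\ge1$. For all large $T$, and for all $\lambda$ close to 1, the following hold on $S$:*
$$|W_T-V|\le3\,|V_{1-1/T}-V|+\varepsilon, \tag{4.5}$$
$$|V_\lambda-V|\le(c+1)\,|W_{\lceil c/(1-\lambda)\rceil}-V|+e^{-c}+\varepsilon. \tag{4.6}$$

*Proof.* By Theorem A(a), it suffices to bound $V-W_T$ and $V-V_\lambda$ from above. Fix $s$ and $\sigma$, and put $H(u)=\sum_{t<u}(V(s)-EX_t)$. Given $\eta>0$, Lemma 4.1 provides $K$, independent of $s$ and $\sigma$, such that $H(u')-H(u)\ge-\eta(u'-u)-K$ for $u\le u'$. Also $H(0)=0$ and $H(u+1)\le H(u)+1$. Hence, for all $u$ and $T$,
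$$\mathbf 1_{\{u\ge T\}}H(T)^+-\eta u-K\le H(u)\le H(T)+\eta T+K+(u-T)^+.$$
Multiply by $(1-\lambda)^2\lambda^{u-1}$ and sum over $u\ge1$. By (3.1), the middle term becomes $V(s)-\gamma_\lambda$. Thus
$$V(s)-\gamma_\lambda\ge(1-\lambda)T\lambda^{T-1}(V(s)-\gamma_T)^+-\eta-(1-\lambda)K,$$
$$V(s)-\gamma_\lambda\le(1-\lambda)T\,(V(s)-\gamma_T+\eta)+(1-\lambda)K+\lambda^T.$$
In the first inequality take $\lambda=1-1/T$, so that $\lambda^{T-1}\ge1/3$. In the second take $T=\lceil c/(1-\lambda)\rceil$, so that $(1-\lambda)T\le c+1$ and $\lambda^T\le e^{-c}$. Taking infima over $\sigma$, with $\eta$ small enough, proves the lemma. ∎

*Proof of Corollary C.* If either family converges semiweakly to $V$, then Theorem A and Lemma 4.3 apply. Inequalities (4.5) and (4.6), with $c$ large, transfer pointwise convergence to the other family. Theorem A(a) controls the positive parts. This proves the semiweak statement. By Theorem 2.1(a), the same inequalities hold at every point of $\Omega$, so they also transfer weak convergence. ∎

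## 5. THE TWO-PLAYER CASE

With two players, $V(Z_t)$ need not be a supermartingale. The opponent can therefore trade current payoffs against the future value of the state, and an optimal strategy for one horizon may be poor for the next. The following lemma protects both quantities at once. The number of changes of discount factor it uses depends only on the required accuracy, and not on the horizon. This is why no bounded variation is needed.

**LEMMA 5.1 (Main Lemma).** *For every $0<\eta<1$ there are an integer $J$, a finite set $\Gamma\subset(0,\infty)$, and $\delta>0$, depending only on $\eta$, with the following property. Let $V:S\to[0,1]$ be measurable, let $m\ge1/\delta$ be an integer, and suppose that*
$$\|V_{1-c/m}-V\|\le\delta\qquad\text{for all }c\in\Gamma. \tag{5.1}$$
*Put $u_i=\lfloor im/J\rfloor$, and put $Y_t=V(Z_{u_i})$ for $u_i\le t<u_{i+1}$. Then there are a strategy of player 1 for $m$ stages and bounded nonnegative $\mathcal F_{u_i}$-measurable variables $R_i$, with $R_0=0$, such that for all $s$ and $\tau$:*

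(a) *$V(Z_{u_i})-R_i+\eta i/J$, $\ 0\le i\le J$, is a submartingale;*

(b) *$E\max_{0\le T\le m}\sum_{t<T}(Y_t-X_t)\le\eta m$.*

*Proof.* Put $K=54/\eta^3$ and $\kappa=\eta/8$. Choose $J$ with
$$4(2K+1)^2+4K\le\eta J/2,$$
and put $\delta=\eta/(24J)$. Let $\Gamma$ be the set of multiples of $\kappa$ in $(0,2K+1]$.

Block $i$ consists of the stages $u_i\le t<u_{i+1}$. Since $m\ge J$, its length $L_i$ satisfies $1\le L_i\le2m/J$. Define the shortfall in block $i$ and the accumulated debt by
$$\xi_i=\frac1m\sum_{t=u_i}^{u_{i+1}-1}(Y_t-X_t),\qquad D_0=0,\qquad D_{i+1}=(D_i+\xi_i)^+.$$
Then $|\xi_i|\le L_i/m\le2/J$ and $0\le D_i\le1$. Put $R_i=KD_i^2$. Let $c_i\in\Gamma$ be the smallest multiple of $\kappa$ that exceeds $2KD_i$. Throughout block $i$, player 1 uses the rule $x_{\lambda,\delta}$ of Lemma 3.1 with $\lambda=1-c_i/m$.

Fix $i$, and write $v=V(Z_{u_i})$, $v'=V(Z_{u_{i+1}})$, and $E_i=E[\,\cdot\mid\mathcal F_{u_i}]$. Set
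$$w=\frac{c_iL_i}{m}\le\frac{2(2K+1)}J\le1,\qquad Q=\frac{c_i}m\sum_{t=u_i}^{u_{i+1}-1}X_t=wv-c_i\xi_i\in[0,w].$$
The discounted sum of payoffs in (3.3) is at most $Q$, and $\lambda^{L_i}\le e^{-w}\le1/(1+w)$. So (3.3) and (5.1) give
$$v\le E_i\Big[Q+\frac{v'}{1+w}\Big]+3\delta.$$
Multiply by $1+w$ and use $(1+w)Q\le wv-c_i\xi_i+w^2$. This yields
$$E_i[v'-v]\ge c_iE_i\xi_i-w^2-6\delta. \tag{5.2}$$
On the other hand, $D_{i+1}^2\le(D_i+\xi_i)^2$ and $|c_i-2KD_i|\le\kappa$. Hence
$$R_{i+1}-R_i\le2KD_i\xi_i+K\xi_i^2\le c_i\xi_i+\frac{2\kappa}J+\frac{4K}{J^2}. \tag{5.3}$$
Subtracting (5.3) from (5.2), we get
$$E_i[(v'-R_{i+1})-(v-R_i)]\ge-\frac{4(2K+1)^2+4K}{J^2}-6\delta-\frac{2\kappa}J\ge-\frac\eta J.$$
This proves (a).

Let $\nu$ be the first $i$ with $D_i\ge\eta/3$, and let $\nu=J$ if there is none. Optional stopping in (a) gives $KED_\nu^2\le1+\eta\le2$. Therefore
$$\Pr\big(\max_iD_i\ge\eta/3\big)\le\frac{18}{K\eta^2}=\frac\eta3,$$
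and so $E\max_iD_i\le2\eta/3$. Now $\sum_{r<i}\xi_r\le D_i$, and an incomplete block adds at most $2m/J\le\eta m/3$ to the sum in (b). This proves (b). ∎

*Proof of* (i) ⇒ (ii) *in Theorem D.* From the given subsequence choose $T'_k$ inductively, so that the integers $m_k=kT'_k$ are sparse and satisfy the hypotheses of Lemma 5.1 for $\eta=2^{-k}$. This is possible by (i), because $\Gamma$ is finite and $c/m_k=(c/k)/T'_k$. The set (2.1) is then the set $N$ in (ii).

Fix $j\ge1$. Player 1 plays successive phases $k=j,j+1,\dots$. Phase $k$ lasts $m_k$ stages, and in it he starts afresh the strategy of Lemma 5.1 for $\eta=2^{-k}$. Fix $s$ and $\tau$. The lemma applies to each phase, conditionally on the history at its beginning.

Number the blocks of all phases consecutively, and let $r_l$ be the first stage of block $l\ge0$. Let $R^l$ be the value of the variable $R$ of the current phase at stage $r_l$; thus $R^l=0$ when block $l$ opens a phase. Let $a_l$ be the sum of the numbers $\eta/J$ over all earlier blocks, so that $a_l\le2^{1-j}$. Put
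$$\Xi_l=V(Z_{r_l})-R^l+a_l.$$
Resetting $R$ to 0 at the end of a phase can only increase this expression. Hence $(\Xi_l)$ is a submartingale by Lemma 5.1(a). It starts at $V(s)$ and is bounded above by 2. So it converges almost surely, and by Fatou's lemma its limit has expectation at least $V(s)$.

Let $Y_t=V(Z_{r_l})$ for $t$ in block $l$. Since $Y_t\ge\Xi_l-2^{1-j}$, both $EY_t$ and $E\liminf_tY_t$ are at least $V(s)-2^{1-j}$. Lemma 5.1(b) supplies the remaining hypothesis of Lemma 2.2. Neither the strategy nor the error terms in Lemma 2.2 depend on $s$ or $\tau$. As $j$ is arbitrary, player 1 guarantees $V$ along $N$ on $S$.

Now exchange the players and replace $f$ by $1-f$. The new game satisfies Property 3.2 and has discounted values $1-V_\lambda$. So (5.1) holds for $1-V$ with the same $m_k$. Thus player 2 guarantees $V$ along the same set. ∎

*Proof of* (ii) ⇒ (i) *in Theorem D.* Fix $c>0$ and a sequence $(T'_k)$ as in (ii), and let $\lambda_k=1-c/T'_k$ for large $k$. Consider the weights $\alpha_T$ in (3.1) for the discount factor $\lambda_k$. The horizons below $T'_k/k$ have total weight at most $c/k$, and the weight of any fixed finite set tends to 0. Moreover,
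$$\sum_TT\alpha_T=\frac{1+\lambda_k}{1-\lambda_k}\le\frac{2T'_k}c,$$
so the horizons above $kT'_k$ have total weight at most $2/(ck)$.

Hence, for every $T_0$, the weight of $\{T\in N:T\ge T_0\}$ tends to 1. The guarantees of the two players then give $\|V_{\lambda_k}-V\|\to0$. Every subsequence of $(T_n)$ has a further subsequence with this property, and (i) follows. ∎

*Proof of Corollary E.* Condition (i) holds for every sequence $T_n\to\infty$. This gives the common set of horizons and $\bar V_u\ge V$.

Conversely, fix $s$ and $\sigma$, and choose $T_n\to\infty$ along which $\inf_\tau\gamma_T(s,\sigma,\tau)$ tends to its upper limit. Player 2 guarantees $V$ along a set that contains a subsequence of $(T_n)$. So this upper limit is at most $V(s)$, and $\bar V_u=V$. The other equality is symmetric. ∎

*Proof of Theorem F.* Fix $0<\varepsilon<1$, and put $\varepsilon_k=2^{-k}\varepsilon$ and $\rho_n=(1-\lambda_n)/\lambda_n$. Player 1 plays phases $k=1,2,\dots$ of random length. If phase $k$ begins in state $z$, he takes the least $n$ such that
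$$\rho_n\le\varepsilon_k,\qquad V_{\lambda_n}\le V+\varepsilon_k\ \text{ on }S,\qquad V_{\lambda_n}(z)\ge V(z)-\varepsilon_k. \tag{5.4}$$
Such an $n$ exists and depends measurably on $z$. He uses $x_{\lambda_n,\varepsilon/2}$ throughout the phase.

Let $k(t)$, $\lambda(t)$, and $\rho(t)$ be the phase and the parameters in use at stage $t$, and let $Y_t=V_{\lambda(t)}(Z_t)$. Let $U_t$ be the sum of $X_u-Y_u+\varepsilon$ over the stages $u<t$ of the current phase. The phase ends with the first stage $t$ at which $U_t+X_t-Y_t+\varepsilon\ge0$. Thus $U_t\le0$ for all $t$. Put
$$\Xi_t=Y_t+\rho(t)U_t+4\sum_{k<k(t)}\varepsilon_k-\frac\varepsilon2\sum_{u<t}\rho(u).$$
We claim that
$$\Xi_{t+1}-\Xi_t\ge V_{\lambda(t)}(Z_{t+1})-Y_t+\rho(t)\Big(X_t-Y_t+\frac\varepsilon2\Big). \tag{5.5}$$
If the phase continues, (5.5) is an equality. Suppose phase $k$ ends with stage $t$. Resetting $U$ costs at most $2\rho(t)\le2\varepsilon_k$. By (5.4), changing the discount factor costs at most $\varepsilon_k+\varepsilon_{k+1}\le2\varepsilon_k$. The third term of $\Xi$ increases by $4\varepsilon_k$, so (5.5) holds.

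Dividing (3.2) by $\lambda(t)$ shows that the right-hand side of (5.5) has nonnegative conditional expectation. Hence, for all $s$ and $\tau$, $(\Xi_t)$ is a submartingale, bounded above by $1+4\varepsilon$. It has an almost surely finite limit $\Xi_\infty$, with $E\Xi_\infty\ge\Xi_0\ge V(s)-\varepsilon$.

If some phase never ended, the last term of $\Xi_t$ would force $\Xi_t\to-\infty$. So almost surely every phase ends. Whenever a phase ends with stage $T-1$, we have $\bar X_T\ge\bar Y_T-\varepsilon$. Since $Y_t\ge\Xi_t-4\varepsilon$, it follows that $\limsup_T\bar X_T\ge\Xi_\infty-5\varepsilon$ almost surely. Thus $\bar V_p(s)\ge V(s)-6\varepsilon$. ∎

## 6. THREE EXAMPLES

In each example the states and actions are countable, and one player has finitely many actions. Property 3.2 then follows from the contraction argument of Shapley (1953). The states $\omega_0$ and $\omega_1$ are absorbing, with payoffs 0 and 1.

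**PROPOSITION 6.1.** *There is a game in which $V_\lambda\to V$ weakly as $\lambda\to1$, but $V(s_0)=1$ and $\bar V_p(s_0)=0$ at some state $s_0$.*

*Proof.* Let $p_k=1/k!$. At $s_0$ the payoff is 0, and player 1 chooses the next state $k\in\{1,2,\dots\}$. In state $k$ only player 2 has a choice. His first action pays 0 and leads to $\omega_1$ with probability $p_k$. His second action pays 1 and leads to $\omega_0$ with probability $p_{k+3}$. Otherwise the state remains $k$. With $\rho=(1-\lambda)/\lambda$,
$$V_\lambda(k)=\min\Big\{\frac{p_k}{\rho+p_k},\ \frac{\rho}{\rho+p_{k+3}}\Big\}.$$
If $p_{k+2}\le\rho\le p_{k+1}$, then $V_\lambda(k)\ge(k+1)/(k+2)$. Hence $V_\lambda(s_0)=\lambda\sup_kV_\lambda(k)\to1$.

Let $V$ equal 1 at $s_0$ and $\omega_1$, and 0 elsewhere. The functions $V_\lambda-V$ are uniformly bounded, belong to the space $c_0(S)$ of functions vanishing at infinity, and tend to 0 pointwise. Since the dual of $c_0(S)$ is $\ell^1(S)$, they tend to 0 weakly. But if player 2 always uses his second action, the play from $s_0$ reaches $\omega_0$ almost surely. ∎

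Deleting $s_0$ and letting player 2 maximize $1-f$ gives a DP problem whose discounted values converge weakly but not uniformly. So Corollary C covers cases outside the theorem of Lehrer and Sorin (1992).

The next game is a variant of the Big Match of Blackwell and Ferguson (1968). Restricting a player to a sparse set of actions is a known way to make values oscillate; see Vigeral (2013) and Ziliotto (2016).

**PROPOSITION 6.2.** *There are a game and a sequence $\lambda_n\to1$ such that $V_{\lambda_n}\to V$ in norm, but $\bar V(s)<V(s)$ at some state $s$.*

*Proof.* Let $R=\{0\}\cup\{5^{-n}:n\ge1\}$, $S=R\cup\{\omega_0,\omega_1\}$, $A_1=R$, and $A_2=\{-1,1\}$. In state $p\in R$, the actions $(a,b)$ give the payoff $(1+b)/2$. With probability $p$ the next state is $\omega_{(1-b)/2}$, and otherwise it is $a$. The Shapley equation reads
$$V_\lambda(p)=\min\{1-\lambda,\lambda p\}+\lambda(1-p)\sup_{a\in R}V_\lambda(a).$$
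For $\lambda_n=1/(1+5^{-n})$ its solution is
$$V_{\lambda_n}(p)=\lambda_n\big[\min\{5^{-n},p\}+(1-p)/2\big],$$
because this function has maximum $1/2$, attained at $p=5^{-n}$. So $V_{\lambda_n}$ converges in norm, and $V(0)=1/2$.

Let $\varepsilon=1/400$, and let the initial state be 0. Suppose that some $\sigma$ satisfies
$$\limsup_T\gamma_T(0,\sigma,\tau)>\tfrac12-\varepsilon\qquad\text{for all }\tau. \tag{6.1}$$
We derive a contradiction, which shows that $\bar V(0)\le1/2-\varepsilon$.

Let $h=1/2$ on $R$ and $h(\omega_i)=i$. Let $I_t$ be the indicator of $\{Z_t\in R\}$, let $p_t=Z_t$ on this event and $p_t=0$ otherwise, and let $b_t$ be the action of player 2. Then
$$X_t=h(Z_t)+\tfrac12I_tb_t,\qquad E[h(Z_{t+1})-h(Z_t)]=-\tfrac12E[I_tb_tp_t]. \tag{6.2}$$
If player 2 tosses fair coins from stage $M$ on, then $EX_t=Eh(Z_M)$ for all $t\ge M$. So (6.1) implies
$$E_{0,\sigma,\tau}h(Z_M)\ge\tfrac12-\varepsilon\qquad\text{for all }M\text{ and }\tau. \tag{6.3}$$

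The pure strategies of player 2 form a countable product of two-point sets, which is compact and metrizable. Each $\gamma_T(0,\sigma,\cdot)$ is continuous on it. Indeed, $\gamma_T(0,\sigma,\tau)$ is $2^T$ times the expectation, against fair coins, of $\bar X_T$ times the indicator that the first $T$ tosses agree with $\tau$. By Kuhn's theorem, (6.1) also holds for every probability measure on pure strategies.

These measures form a weak\* compact convex set. Pair it with the convex set of finite mixtures of horizons. The expected payoff is affine in each variable and continuous in the measure, so the minimax theorem of Fan (1953) applies. It gives an evaluation $\theta$, supported on some set $\{0,\dots,M-1\}$, such that
$$\gamma_\theta(0,\sigma,\tau)\ge\tfrac12-\varepsilon\qquad\text{for all pure }\tau. \tag{6.4}$$

Put $\Theta_t=\sum_{u>t}\theta_u$, and let $\kappa\in\{2,5\}$. Add $\kappa$ times (6.3) to (6.4) and use (6.2). For every pure $\tau$ we get
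$$E\sum_{t<M}I_tb_t\big[\theta_t-p_t(\Theta_t+\kappa)\big]\ge-2(1+\kappa)\varepsilon\ge-12\varepsilon.$$
Let player 2 choose $b_t$ with sign opposite to that of the bracket. Then
$$E\sum_{t<M}I_t\,\big|\theta_t-p_t(\Theta_t+\kappa)\big|\le12\varepsilon. \tag{6.5}$$
In particular, the absorption probability $E\sum_{t<M}I_tp_t$ is at most $(1+12\varepsilon)/\kappa<2/3$. So $EI_t\ge1/3$ for $t<M$. Setting $d_\kappa(t)=\min_{p\in R}|\theta_t-p(\Theta_t+\kappa)|$, we obtain from (6.5) that $\sum_{t<M}d_\kappa(t)\le36\varepsilon$.

However, $d_2(t)+d_5(t)\ge\theta_t/4$ for every $t$. Otherwise there would be $p,p'\in R$ such that both $p(\Theta_t+2)$ and $p'(\Theta_t+5)$ lie in $(\frac34\theta_t,\frac54\theta_t)$. Since $2\le(\Theta_t+5)/(\Theta_t+2)\le5/2$, this forces $6/5<p/p'<25/6$. No integer power of 5 lies in this interval. Summing over $t$ gives $1/4\le72\varepsilon$, which is false. ∎

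By Theorem F, $\bar V_p(0)\ge1/2$ in this game. So the pathwise value in Theorem F cannot be replaced by $\bar V$.

The last example is in the spirit of those of Lehrer and Monderer (1994a) and Monderer and Sorin (1993). It shows that passing to a subsequence in Theorem D is necessary, even with randomized strategies.

**PROPOSITION 6.3.** *For every infinite set $N$ of positive integers there are a DP problem and a state $s$ such that $V_\lambda\to V$ in norm, $V(s)=1$, and $\liminf_{T\in N}\gamma_T(s,\sigma)=0$ for every $\sigma$.*

*Proof.* Choose $T_0<T_1<\cdots$ in $N$ with $T_n\ge n^2T_{n-1}$. The states are $\omega_0$ and the pairs $(j,u)$ with $j\ge1$ and $u\ge0$. The payoff at $(j,u)$ is 1 if $T_{j-1}\le u<T_{j+2}$, and 0 otherwise. At $(j,u)$ the decision maker may continue to $(j,u+1)$. He may instead *start level* $i$, for any $i\ge1$. This leads to $\omega_0$ with probability $1/i$ and to $(i,0)$ otherwise.

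Suppose $T_j\le1/(1-\lambda)\le T_{j+1}$. From any state other than $\omega_0$, starting level $j$ and then continuing yields at least $(1-1/j)\lambda(\lambda^{T_{j-1}}-\lambda^{T_{j+2}})$. This tends to 1 as $j\to\infty$. So $V_\lambda\to1$ uniformly outside $\omega_0$.

Let $s=(1,0)$, fix $\sigma$, and let $e_j$ be the expected number of starts of level $j$. The probability of absorption is $\sum_je_j/j\le1$. During the first $T_n$ stages, levels above $n$ pay nothing. Each run of a level $j\le n-3$ pays at most $T_{n-1}$ in total, and the expected number of such runs is at most $n+1$. Hence, for $n\ge4$,
$$\gamma_{T_n}(s,\sigma)\le\frac{n+1}{n^2}+e_{n-2}+e_{n-1}+e_n.$$
Since $\sum_je_j/j<\infty$, the right-hand side has lower limit 0. ∎

If this decision maker is regarded as player 2, with $1-f$ paid to player 1, then the limit value at $s$ is 0 while $\bar V(s)=1$. So the inequality $V\le\bar V$ in Corollary E can be strict. For two players, the upper value that equals the limit is $\bar V_u$.

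## 7. AN APPLICATION TO ECONOMIC THEORY

In many growth and resource models the state is a vector of stocks, and the discounted value functions are concave. The applications in Lehrer and Monderer (1994b) impose bounds on differences of discounted values that force the limit to be continuous. Such bounds may fail when an exhausted stock cannot be renewed. When the state space is a polytope and the values are concave, no such bound is needed.

**PROPOSITION 7.1.** *Consider a DP problem in which $S$ is a convex polytope in $\mathbb R^d$, with its Borel σ-field, and every $V_\lambda$ is concave. Then, for every $s\in S$,*
$$\lim_{\lambda\to1}V_\lambda(s)=\lim_{T\to\infty}W_T(s)=\bar V_M(s)=\bar V_p(s).$$

*Proof.* We use two facts from Rockafellar (1970).

- A uniformly bounded sequence of concave functions on a relatively open convex set has a subsequence that converges uniformly on compact subsets (Theorem 10.9).
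- A bounded concave function on the relative interior of a polytope extends continuously to the polytope, and so is uniformly continuous (Theorems 10.3 and 20.5).

Let $\lambda_n\to1$. The relative interiors of the faces of $S$, including $S$ itself, form a finite partition of $S$. After passing to a subsequence, $V_{\lambda_n}$ converges pointwise to a concave function $V$, uniformly on compact subsets of each cell.

Fix a cell $F$, a point $z\in F$, and $0<\beta<1$. As $s$ ranges over $F$, the points $s_\beta=(1-\beta)s+\beta z$ stay in a compact subset of $F$. By concavity, $V_{\lambda_n}(s)\le V_{\lambda_n}(s_\beta)+\beta$. Hence
$$\limsup_n\ \sup_{s\in F}\,[V_{\lambda_n}(s)-V(s)]\le\beta+\sup_{s\in F}|V(s_\beta)-V(s)|.$$
The right-hand side tends to 0 with $\beta$, since $V$ is uniformly continuous on $F$. Thus $\|(V_{\lambda_n}-V)^+\|\to0$, and the convergence is semiweak.

By Corollary B, $V=\bar V_M=\bar V_p$. The limit does not depend on the subsequence, so $V_\lambda\to\bar V_M$ pointwise. The convergence of $W_T$ follows from (4.5). ∎

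For example, let the output be $s\in[0,1]$, and let the action $a\in[0,1]$ be the fraction saved. The payoff is $(1-a)s$, and the next output is $\sqrt{as}$. Equivalently, the decision maker chooses the next output $y\in[0,\sqrt s\,]$ and receives $s-y^2$. The Bellman operator preserves concavity and continuity, so every $V_\lambda$ is concave and continuous, and Proposition 7.1 applies.

The limit is 0 at $s=0$. It is at least $1/4$ at every $s>0$, as the constant action $a=1/2$ shows. By Mazur's theorem, a weak limit of continuous functions is continuous. Hence in this problem $V_\lambda$ converges semiweakly, although it converges weakly along no sequence $\lambda_n\to1$.
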